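# ROUND-TRIP RESIDUAL UCB BY COMPLETING ONE SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main results of *Round-Trip Residual UCB* (Anonymous, 2027): the identity and sandwich bound for the residual $R_t(x)=\|(C_tA_t-I)u_t(x)\|$ of two ridge heads, and the regret bounds for the algorithm that uses it as a bonus. The proof completes the square in the training loss of the inverse head and evaluates that loss at three decoders. Results: (i) the identity and sandwich, with the factor $1+s^{-2}$ lowered to its square root; (ii) one noiseless regret theorem for frozen and trainable features, which needs no conditioning assumption and allows repeated contexts; (iii) leading dependence $s_A^{-1}$ on a small margin $s_A$, in place of $s_A^{-2}$, which is sharp for this algorithm up to a logarithmic factor. These proofs import no result from the literature. The NTK and noisy bounds follow under the same hypotheses and concentration inputs as in the original paper.

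## 1 INTRODUCTION

A round trip through a forward and an inverse model depends on how well inputs can be decoded from outputs. For ridge heads $A,C$ fitted to paired matrices $U,V$, this dependence is an equation. Put $G=\lambda I+UU^\top$ and $G_V=\lambda I+VV^\top$. Then every linear decoder $B$ satisfies

$$\lambda I+(U-BV)(U-BV)^\top+\lambda BB^\top=(I-CA)G+(B-C)G_V(B-C)^\top. \tag{1}$$

So $(I-CA)G$ is the minimum of the left side in the positive-semidefinite order. We use this to reprove the results of Anonymous (2027), cited below as RT. We take RT's main result to be the identity together with the noiseless regret bounds (its Theorems 1–3), and we know of no proof other than RT's.

Two features of (1) shorten the argument. **A minimum is bounded by substitution:** RT derives a closed form through the push-through identity, then estimates it by inverse monotonicity and a singular value decomposition. Here we substitute $B=C$, $B=0$, and a left inverse of the true map. **The same decoder works under drift:** RT proves separately that the drifted data inherit a margin, using a singular-value perturbation bound, a conditioning assumption and a smallness condition. In (1), drift only adds training error to a fixed decoder, so that step disappears.

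The ingredients are classical. Completing the square is the usual variational description of a Schur complement, and the scalar formula for the minimal ridge loss appears in Zhdanov and Kalnishkan (2011, Theorem 1). Without regularization, $CA$ is the matrix of canonical correlation analysis (Hotelling, 1936). Our left inverse is the factorization of Douglas (1966). The forward-error estimate follows RT, and the optimism and determinant arguments are standard (Dani et al., 2008; Abbasi-Yadkori et al., 2011). What we add is the use of (1) to control the residual.

**Contributions.**

1. *Identity and sandwich* (Theorem 1): one argument replaces RT's Theorem 1 and its margin-transfer Lemma 3.
2. *Noiseless regret* (Theorem 2, Corollary 1): a single bound contains RT's Theorems 2 and 3. It does not use RT's assumption A4, which answers RT's open problem (4).
3. *Tightness* (Proposition 1): a two-action instance shows that the new power of the margin cannot be lowered.
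4. *Consequences* (Sections 5–7): the NTK, noisy and approximate-head statements carry over.

## 2 SETUP AND ASSUMPTIONS

### 2.1 Model and algorithm

We keep RT's notation. For matrices, $\|\cdot\|$ is the operator norm.

In round $t\le T$, the learner chooses $x_t$ from a finite set $\mathcal X_t$ and receives $y_t=F^\star(x_t)+e_t$. The noise $e_t$ is zero until Section 6. The reward is $r^\star(x)=\mu^\top F^\star(x)$, with maximizer $x_t^\star$ in $\mathcal X_t$, and $\mathrm{Reg}(T)=\sum_t[r^\star(x_t^\star)-r^\star(x_t)]$.

The feature maps $u_t(x)\in\mathbb R^p$ and $v_t(y)=[y;\tau\phi_t(y)]$ are determined by earlier rounds. The vector $w=[\mu;0]$ satisfies $w^\top v_t(y)=\mu^\top y$. The matrices $U_t,V_t$ have columns $u_i(x_i),v_i(y_i)$ for $i\le t$, and a stored column is never changed. Define

$$G_t=\lambda I+U_{t-1}U_{t-1}^\top,\qquad A_t=V_{t-1}U_{t-1}^\top G_t^{-1},\qquad C_t=U_{t-1}V_{t-1}^\top(\lambda I+V_{t-1}V_{t-1}^\top)^{-1}.$$

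For a candidate $x$ with $u=u_t(x)$, put

$$\widehat r_t(x)=w^\top A_tu,\qquad R_t(x)=\|(C_tA_t-I)u\|,\qquad \omega_t(x)^2=u^\top G_t^{-1}u.$$

Round-Trip UCB plays a maximizer of the score

$$\widehat r_t(x)+g_t(x),\qquad g_t(x):=bR_t(x)+\tilde b\sqrt{R_t(x)}. \tag{2}$$

We allow each score to be computed with error at most $\nu$, and set $\mathcal E_{\rm head}=2T\nu$. The information gain is

$$\gamma_T=\log\det(I+\lambda^{-1}U_T^\top U_T)=\log\det(G_{T+1}/\lambda),$$

where the equality holds because $U_T^\top U_T$ and $U_TU_T^\top$ have the same nonzero eigenvalues.

### 2.2 Assumptions

Fix reference maps $\bar u,\bar v$, and let $\bar U_t$ have columns $\bar u(x_i)$ for $i\le t$. The conditions below are imposed for all $t\le T$ and $x\in\mathcal X_t$.

**A1 (Realizability).** $\bar v(F^\star(x))=A^\star\bar u(x)$ for a fixed matrix with $\|A^\star\|\le S_A$.

**A2 (Drift).** $\|u_t(x)-\bar u(x)\|\le\varepsilon_{X,t}$ and $\|v_t(F^\star(x))-\bar v(F^\star(x))\|\le\tau\varepsilon_{Y,t}$. Write

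$$\Delta_t=\tau\varepsilon_{Y,t}+S_A\varepsilon_{X,t},\qquad E_U^2=\sum_t\varepsilon_{X,t}^2,\qquad E_\infty^2=\sum_t\Delta_t^2,\qquad \Sigma_\Delta=\sum_t\Delta_t.$$

Features are *frozen* when all these quantities vanish.

**A3 (Margin).** $\|A^\star z\|\ge s_A\|z\|$ for $z\in\operatorname{range}(\bar U_{t-1})$, where $s_A>0$.

**A4 (Conditioning; stated only for comparison with RT).** For $t>1$, $\bar U_{t-1}^\top\bar U_{t-1}\succeq\kappa_0^2I$. Moreover $\kappa_0>E_U$ and

$$(s_A+S_A)E_U+E_\infty\le\tfrac12s_A(\kappa_0-E_U). \tag{3}$$

**A5 (Boundedness).** $\|\bar u(x)\|,\|u_t(x)\|\le L_U$ and $\lambda\ge\max\{1,L_U^2\}$.

*Remark.* RT's regret bounds are values of the nondecreasing function

$$\Phi(c):=2bc\sqrt{2\lambda T\gamma_T}+2^{5/4}\,\tilde b\,c^{1/2}(\lambda\gamma_T)^{1/4}T^{3/4}+2\|w\|\Sigma_\Delta+\mathcal E_{\rm head}.$$

Its Theorem 2 gives $\Phi(1+s_A^{-2})$ for frozen features under A1, A3 and A5. Its Theorem 3 gives $\Phi(1+4s_A^{-2})$ under A1–A5. Both use

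$$b=\|w\|S_A,\qquad \tilde b=\|w\|E_\infty\sqrt{L_U/\lambda}. \tag{4}$$

## 3 THE EXACT IDENTITY

Fix a round and omit time indices. The stored matrices $U,V$ and the parameter $\lambda>0$ are arbitrary in this section.

**Theorem 1.** *(a) With $M=I+U(V^\top V+\lambda I)^{-1}U^\top\succeq I$,*

$$CA-I=-\lambda MG^{-1},\qquad \lambda\|G^{-1}u\|\le R(x)\le\sqrt{\lambda\|M\|}\;\omega(x). \tag{5}$$

*(b) Let $\bar U,\bar V$ have the shapes of $U,V$ and satisfy $\bar V^\top\bar V\succeq s^2\bar U^\top\bar U$ with $s>0$. Then*

$$\|M\|\le1+s^{-2}+\lambda^{-1}\big(\|U-\bar U\|+\|V-\bar V\|/s\big)^2. \tag{6}$$

*Proof. Step 1 (the square).* Put $S=(I-CA)G$. The definitions of the heads say that $UV^\top=CG_V$ and $AG=VU^\top=G_VC^\top$. Hence $S=G-CG_VC^\top$ is symmetric, and both sides of (1) expand to

$$G-BG_VC^\top-CG_VB^\top+BG_VB^\top.$$

*Step 2 (the decoders $C$ and $0$).* In (1), $B=C$ gives $S\succeq\lambda I$, and $B=0$ gives $S\preceq G$. Each eigenvalue $z$ of $S$ therefore satisfies $\lambda^2\le z^2\le\|S\|z$, so

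$$\lambda^2I\preceq S^2\preceq\|S\|S\preceq\|S\|G.$$

Evaluate these quadratic forms at $h=G^{-1}u$. Since $R(x)=\|Sh\|$ and $\omega(x)^2=h^\top Gh$, this proves (5) with $S/\lambda$ in place of $M$.

*Step 3 (the reference decoder).* Define $B(\bar Va)=\bar Ua$, and let $B$ vanish on $\operatorname{range}(\bar V)^\perp$. Because $\|\bar Ua\|\le\|\bar Va\|/s$, this map is well defined and $\|B\|\le1/s$. By (1),

$$\|S\|\le\lambda+\lambda s^{-2}+\|U-BV\|^2,\qquad\text{where}\quad U-BV=(U-\bar U)-B(V-\bar V).$$

This proves (6) for $S/\lambda$.

*Step 4 (closed form).* Let $D=U-CV$. The equation $UV^\top=CG_V$ reads $DV^\top=\lambda C$, so $D(V^\top V+\lambda I)=\lambda U$. Thus $S=G-CVU^\top=\lambda I+DU^\top=\lambda M$. □

When $V^\top V\succeq s^2U^\top U$, take $(\bar U,\bar V)=(U,V)$. This gives $\|M\|\le1+s^{-2}$ and $R(x)\le\sqrt{1+s^{-2}}\sqrt\lambda\,\omega(x)$, which is RT's Theorem 1 with a smaller constant. Step 4 serves only to match RT's formula for $M$; the regret analysis could use $S/\lambda$ throughout.

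## 4 NOISELESS ANALYSIS

**Lemma 1 (Forward error).** *Under A1, A2 and A5, with the multipliers (4), every $x\in\mathcal X_t$ satisfies*

$$|\widehat r_t(x)-r^\star(x)|\le g_t(x)+\|w\|\Delta_t. \tag{7}$$

*Proof.* Let $\theta=A^{\star\top}w$, so that $\|\theta\|\le b$. For $x\in\mathcal X_i$, A1 gives

$$r^\star(x)-\theta^\top u_i(x)=w^\top\big[v_i(F^\star(x))-\bar v(F^\star(x))\big]-\theta^\top\big[u_i(x)-\bar u(x)\big],$$

which is at most $\|w\|\Delta_i$ in absolute value by A2. Hence the rewards stored before round $t$ are $V^\top w=U^\top\theta+\xi$ with $\|\xi\|\le\|w\|E_\infty$.

For $u=u_t(x)$ and $h=G^{-1}u$ we have $UU^\top h=u-\lambda h$, so

$$\widehat r_t(x)=\theta^\top u-\lambda\theta^\top h+\xi^\top U^\top h. \tag{8}$$

The first term is within $\|w\|\Delta_t$ of $r^\star(x)$. By (5), the second has absolute value at most $bR_t(x)$. The third has absolute value at most $\tilde b\sqrt{R_t(x)}$, because (5) also gives

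$$\|U^\top h\|^2\le h^\top Gh=u^\top h\le L_UR_t(x)/\lambda. \tag{9}$$

□

**Lemma 2 (Optimism and potential).** *Assume A5. If (7) holds and $\|M_{t-1}\|\le m$ in every round $t\le T$, where $M_{t-1}$ is the matrix $M$ of round $t$, then $\mathrm{Reg}(T)\le\Phi\big(\sqrt{4m/5}\big)$.*

*Proof.* Write $R_t,\omega_t$ for the values at $x_t$. Apply (7) at $x_t^\star$, then the selection rule, then (7) at $x_t$:

$$r^\star(x_t^\star)-r^\star(x_t)\le2bR_t+2\tilde b\sqrt{R_t}+2\|w\|\Delta_t+2\nu. \tag{10}$$

By A5, $\omega_t^2\le1$. Since $G_{t+1}=G_t+u_t(x_t)u_t(x_t)^\top$ and $1+z\ge2^z$ on $[0,1]$,

$$\det G_{t+1}/\det G_t=1+\omega_t^2\ge2^{\omega_t^2}.$$

Multiplying over $t$ gives $\sum_t\omega_t^2\le\gamma_T/\log2\le\frac85\gamma_T$. With $c=\sqrt{4m/5}$, (5) and Cauchy–Schwarz now give

$$\sum_tR_t\le c\sqrt{2\lambda T\gamma_T},\qquad \sum_t\sqrt{R_t}\le\Big(T\sum_tR_t\Big)^{1/2}\le c^{1/2}(2\lambda\gamma_T)^{1/4}T^{3/4}.$$

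Summing (10) finishes the proof. □

**Theorem 2 (Frozen or trainable features).** *Under A1, A2, A3 and A5, the rule (2) with multipliers (4) satisfies*

$$\mathrm{Reg}(T)\le\Phi\big(\sqrt{4m/5}\big),\qquad m=1+s_A^{-2}+\frac{(E_U+E_\infty/s_A)^2}{\lambda}.$$

*Proof.* In round $t$, take $\bar U=\bar U_{t-1}$ and $\bar V=A^\star\bar U$. By A3, Theorem 1(b) applies with $s=s_A$. By A1 and A2, $\|U-\bar U\|_F\le E_U$ and $\|V-\bar V\|_F\le E_\infty$. Thus $\|M_{t-1}\|\le m$, and Lemmas 1 and 2 apply. □

**Corollary 1 (RT's Theorems 2 and 3).** *If, in addition, the features are frozen or A4 holds, then*

$$\mathrm{Reg}(T)\le\Phi\Big(\sqrt{1+s_A^{-2}}\Big)\le\Phi(1+s_A^{-2})\le\Phi(1+4s_A^{-2}).$$

*Proof.* It suffices to have $m\le\frac54+s_A^{-2}$, which is immediate for frozen features. Under A4 with $T\ge2$, (3) gives

$$E_U+E_\infty/s_A\le\kappa_0/2\le\|\bar u(x_1)\|/2\le\sqrt\lambda/2.$$

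If $T=1$, then $M_0=I$ and Lemma 2 applies with $m=1$. □

This completes the proof of RT's main results. The next example shows that the shorter argument finds the correct power of the margin.

**Proposition 1 (Tightness).** *Let $0<s\le1$ and $T\ge s^{-2}$. There is a frozen instance with $\lambda=L_U=S_A=\|w\|=1$ and $s_A=s$ on which the exact algorithm has*

$$\mathrm{Reg}(T)=\frac{\sqrt T}{2s},\qquad \gamma_T=\log(1+s^{-2}).$$

*Proof.* Work in the unit ball of $\mathbb R^2$, with $u_t(x)=x$, $\tau=0$, $F^\star(x)=\operatorname{diag}(1,s)x$ and $\mu=(1,0)$. Put $a=1/(s\sqrt T)$, and offer $(a/2,0)$ and $(0,a)$ in every round. Here $b=1$ and $\tilde b=0$.

Suppose only the second action was played before round $t$, and let $n=(t-1)a^2<s^{-2}$. Both predicted rewards are zero, and

$$C_tA_t=\operatorname{diag}(0,k),\qquad k=\frac{n}{1+n}\cdot\frac{s^2n}{1+s^2n}<\frac12.$$

The two scores are $a/2$ and $(1-k)a>a/2$. By induction the second action is always played. The regret is $Ta/2$, and $\gamma_T=\log(1+Ta^2)$. □

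## 5 NTK INSTANTIATION

RT's Theorem 4 applies the noiseless bound to tangent features. For completeness we record the deduction, which follows RT's.

Candidates come from a fixed finite pool, and $\bar u,\bar v$ are the initial maps. Let $P$ and $Y$ have columns $\bar u(x)$ and $\bar v(F^\star(x))$ over the pool. Put $K=P^\top P$, and let $K^\infty\succeq\lambda_0I$ be the infinite-width Gram matrix, with $\lambda_0>0$. The hypotheses are:

- the RKHS bound, which on the pool gives $\operatorname{tr}\big(Y(K^\infty)^{-1}Y^\top\big)\le B_{\rm lift}^2$;
- a trust region limiting the total movement of $u_t$ and $\phi_t$ at each pool point to $B_X$ and $B_Y$, so that A2 holds with $\varepsilon_{X,t}=B_X$ and $\varepsilon_{Y,t}=B_Y$;
- A3, and (3) with $\kappa_0^2=3\lambda_0/4$.

We work on the initialization event where A5 holds and $\|K-K^\infty\|\le\lambda_0/4$. RT imports its probability $1-O(\delta)$ at polynomial width from Jacot et al. (2018) and Zhou et al. (2020). We do not rederive that estimate.

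**Corollary 2 (RT's Theorem 4).** *Put $\bar G=\lambda I+\bar U_T\bar U_T^\top$ and $\gamma_T^0=\log\det(\bar G/\lambda)$. On this event, the bound of Corollary 1 holds with*

$$S_A\le\tfrac{2}{\sqrt3}B_{\rm lift},\qquad \gamma_T\le\gamma_T^0+2E_U\sqrt{\gamma_T^0/\lambda}+E_U^2/\lambda.$$

*Proof.* We have $K\succeq\frac34K^\infty$. So $A^\star=YK^{-1}P^\top$ satisfies $A^\star P=Y$ and $\|A^\star\|_F^2=\operatorname{tr}(YK^{-1}Y^\top)\le\frac43B_{\rm lift}^2$, which gives A1. Also $\kappa_0^2\le K_{11}\le\lambda$, so (3) gives $m\le\frac54+s_A^{-2}$ in Theorem 2.

For the information gain, use $\log\det X\le\operatorname{tr}(X-I)$ for $X\succ0$. With $X=\lambda\bar G^{-1}$ it gives $\|\bar G^{-1/2}\bar U_T\|_F^2\le\gamma_T^0$. With $X=\bar G^{-1/2}G_{T+1}\bar G^{-1/2}$ it gives

$$\gamma_T-\gamma_T^0\le\|\bar G^{-1/2}U_T\|_F^2-\|\bar G^{-1/2}\bar U_T\|_F^2.$$

These two Frobenius norms differ by at most $E_U/\sqrt\lambda$, which proves the claim. □

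## 6 THE NOISY SETTING

Suppose that, given the past and $x_t$, each unit projection of $e_t$ is centered and $\sigma$-sub-Gaussian. Noise adds one term to (8). We bound it with the published inequality that RT also uses.

**Proposition 2 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $z_i$ be predictable vectors and $\eta_i$ adapted, conditionally centered and $\rho$-sub-Gaussian scalars. Put $G_t=\lambda I+\sum_{i<t}z_iz_i^\top$. With probability at least $1-\delta$, for all $t$,*

$$\Big\|G_t^{-1/2}\sum_{i<t}\eta_iz_i\Big\|\le\rho\sqrt{\log\det(G_t/\lambda)+2\log(1/\delta)}.$$

Take $z_i=u_i(x_i)$, which is fixed before $e_i$ is drawn, along with $\eta_i=\mu^\top e_i$ and $\rho=\sigma\|\mu\|$. Call the right side $\beta_t$. It is nondecreasing in $t$.

**Theorem 3 (Noisy regret; RT's Theorem 5).** *Assume A1, A2 and A5. Run (2) with $b=\|w\|S_A$ and $\tilde b=(\|w\|E_\infty+\beta)\sqrt{L_U/\lambda}$. With probability at least $1-\delta$, if $\beta\ge\beta_T$ and $\|M_{t-1}\|\le\bar M$ for all $t\le T$, then*

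$$\mathrm{Reg}(T)\le\Phi\big(\sqrt{\bar M}\big)\le\Phi(\bar M).$$

*Proof.* The stored rewards are now $V^\top w=U^\top\theta+\xi+\eta$, where $\eta=(\eta_i)_{i<t}$. On the event of Proposition 2, (9) bounds the new term in (8):

$$|\eta^\top U^\top h|\le\beta_t\sqrt{h^\top Gh}\le\beta\sqrt{L_UR_t(x)/\lambda}.$$

So (7) holds with the new $\tilde b$. Apply Lemma 2 with $m=\bar M\ge1$. □

The condition on $M_{t-1}$ is RT's noisy residual bound, which its Theorem 5 also assumes. RT writes $\beta=\beta_T$, a value that depends on the whole trajectory. To obtain the bound with this value, use $\beta_t$ in round $t$. Then (10) holds with that round's multiplier, and hence with the larger final one.

## 7 IMPLEMENTATION

**Approximate heads.** We check that $\mathcal E_{\rm head}$ has the size stated in RT. Let $H_T$ bound the norms of the exact heads, and put $D_R=L_U(2H_T+1)$. Suppose the computed heads $A',C'$ are within $\varepsilon\le1$ of $A,C$ in Frobenius norm. Since

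$$C'A'-CA=(C'-C)A'+C(A'-A),$$

each residual changes by at most $D_R\varepsilon$, and its square root by at most $\sqrt{D_R\varepsilon}$. We may therefore take

$$\nu=(\|w\|L_U+bD_R)\varepsilon+\tilde b\sqrt{D_R\varepsilon}.$$

RT's tolerance is defined so that each of these two terms is at most $T^{-2}$. Hence $\mathcal E_{\rm head}\le4/T$.

## 8 DISCUSSION

**What the margin does.** By (1), $\lambda(M-I)$ is the matrix-valued training loss of the inverse head. The margin supplies one decoder of small loss, and any other such decoder would serve equally well. The square-root improvement comes from the comparison with the zero decoder.

**What removing A4 changes.** A4 forces $p\ge T-1$ and $E_U\le\kappa_0/3$. All $T-1$ singular values of $U_{T-1}$ are then at least $2\kappa_0/3$, so

$$\gamma_T\ge(T-1)\log\big(1+4\kappa_0^2/(9\lambda)\big).$$

With $\kappa_0$ and $\lambda$ fixed, a bound of order $\sqrt{T\gamma_T}$ under A4 is therefore linear in $T$. Theorem 2 holds at every horizon in a fixed dimension $p$, where $\gamma_T\le p\log(1+T)$.

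**Open problems.** The argument leaves the $T^{3/4}$ terms in place. It does not establish a margin for neural lifts, and the noisy residual bound remains a hypothesis.

## REPRODUCIBILITY STATEMENT

Sections 3 and 4 contain the full proof of the identity and the noiseless bounds, and invoke no lemma of RT. The only outside inputs are the initialization event in Section 5 and Proposition 2 in Section 6. Each is used only in its own section.
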